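# When is the dilution model for rescue treatment exact? A construction and a lower bound on the cross-world correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The balanced estimand of Michiels, Sotto, Vandebosch and Vansteelandt compares the arms of a trial as if patients took rescue medication exactly when they would under control. It is identified by a logistic model whose slope is shrunk by a dilution factor $\rho$, read as the correlation $\kappa$ between a patient's two potential severity scores. This was justified approximately, for jointly normal severities and rare switching. We study how far that justification can be improved.

We assume logistic switching with a common slope, continuously distributed baseline log odds, and severity residuals that are jointly independent of baseline and have the same law in both arms. Suppose the score density $f$ is log-concave, or positive and Lipschitz with $1/f$ convex. Then, for each $0<\rho<1$, exactly one joint law of the scores makes the model exact when its intercept function is unrestricted. Convexity of $f^{-p}$ does not suffice for any $p>1$. Exactness rules out $\rho=\kappa$: if the score has variance $0<\sigma^2<\infty$ on the log odds scale, then
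$$1-\kappa\le\frac{1-\rho}{1+3\rho^2\sigma^2/\pi^2},$$
and the constant $3/\pi^2$ is optimal.

An exact law also exists for proportional hazards switching driven by one normal score. In contrast, for scores at two visits with a positive joint density and finite variances, visit-wise logistic dilution at all intercepts forces the scores to be serially independent.

*Keywords*: Intercurrent events, Natural direct effect, Post-treatment confounding, Sensitivity analysis, Bridge distribution

## 1 Introduction

Trials in chronic disease usually offer rescue medication to patients who deteriorate, and the estimand must state how this intercurrent event is handled. Michiels et al. (2020) proposed to fix each patient's use of rescue at the value it would take under control. The resulting 'balanced estimand' is a natural direct effect (Robins and Greenland, 1992). Because treatment affects the disease severity that triggers rescue, this effect depends on the joint law of the severities under treatment and control, which no trial reveals.

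To avoid modelling that law, Michiels et al. regress switching under control on severity under treatment. They take this regression to be logistic, with the active-arm slope multiplied by a 'dilution factor' $\rho$. Their appendix A.4 derives the model for bivariate normal severities, after replacing the logistic function by an exponential. In that calculation $\rho$ is the cross-world correlation, which leads them to suggest the range $[0.8,1]$. They remark that the model can also be correct without normality or rare switching, but give no conditions.

A mixture of logistic curves is generally not logistic, so it is unclear whether any joint law with the given margins produces this model. Under the assumptions of section 2, we construct such a law for a class of margins that includes all log-concave and Student laws, and show that it is unique (section 3). We then prove that its correlation must exceed $\rho$, with a sharp lower bound when the variance is finite (section 4). As a result, a sensitivity analysis over $[0.8,1]$ can look stable while missing the truth (section 5). Section 6 gives one positive and one negative result on switching at several time points, an extension that Michiels et al. left open. Proofs are in the appendices.

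## 2 Setting

Let $R\in\{0,1\}$ be the randomised arm and $\mathbf C$ the baseline covariates. Write $\mathbf L^r$ for the severity and $S^r$ for the switching indicator under arm $r$. Let $Y^{rs}$ be the outcome under arm $r$ and switching status $s$.

### 2.1 Balanced estimand

The balanced estimand is $\mu=E(Y^{1S^0}-Y^0)$. Assume consistency, randomisation and $Y^{1s}\perp S^r\mid\mathbf L^1,\mathbf C$. With $m_s(\mathbf l,\mathbf c)=E(Y\mid S=s,\mathbf L=\mathbf l,R=1,\mathbf C=\mathbf c)$,
$$\mu=E\big[m_0(\mathbf L^1,\mathbf C)+(m_1-m_0)(\mathbf L^1,\mathbf C)\,P(S^0=1\mid\mathbf L^1,\mathbf C)\big]-E(Y\mid R=0).\tag{1}$$
The dilution model states that
$$P(S^0=1\mid\mathbf L^1,\mathbf C)=\operatorname{expit}\{\Lambda(\mathbf C)+\rho\,\boldsymbol\omega_3'\mathbf L^1\},\tag{2}$$
where $\boldsymbol\omega_3$ is the active-arm slope. We leave $\Lambda$ unrestricted, as in appendix A.2 of Michiels et al. It is then determined by $P(S=1\mid R=0,\mathbf C)$. We write $\mu(\tilde\rho)$ for the value of (1) obtained by an analyst who imposes (2) with factor $\tilde\rho$.

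### 2.2 Exact cross-world laws

We keep the switching rule and the equal spread used in their appendix A.4, but drop normality and rarity.

- **(A1)** $P(S^r=1\mid\mathbf L^0,\mathbf L^1,\mathbf C)=\operatorname{expit}(\omega_1+\boldsymbol\omega_2'\mathbf C+\boldsymbol\omega_3'\mathbf L^r+\omega_4r)$.
- **(A2)** $\mathbf L^r=\mathbf d_r(\mathbf C)+\mathbf E^r$, where $(\mathbf E^0,\mathbf E^1)$ is independent of $\mathbf C$, and $\mathbf E^0$ and $\mathbf E^1$ have the same law.
- **(A3)** The baseline log odds $A=\omega_1+\boldsymbol\omega_2'\mathbf C+\boldsymbol\omega_3'\mathbf d_0(\mathbf C)$ has no atoms.

Call $X^r=\boldsymbol\omega_3'\mathbf E^r$ the *severity score*, and let $\nu$ be its law. Throughout, $0<\rho<1$. A law of $(X^0,X^1)$ with both margins $\nu$ is **exact** for $\rho$ if there is a function $\lambda$ such that
$$E\{\operatorname{expit}(a+X^0)\mid X^1\}=\operatorname{expit}\{\lambda(a)+\rho X^1\}\quad\text{for every }a\in\mathbb R.\tag{3}$$

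Under (A1)–(A3), model (2) implies (3), however narrow the range of $A$. Conversely, an exact law can be completed to a causal model that satisfies (2) and reproduces the observed data (appendix A.2). Condition (3) is also natural without (A3). It says that the dilution model stays true if clinicians become more or less willing to give rescue.

## 3 Construction of an exact law

Define
$$F(a)=\int\operatorname{expit}(a+x)\,\nu(dx),\qquad G(a)=\int\operatorname{expit}(a+\rho x)\,\nu(dx).$$
Taking expectations in (3) gives $\lambda=G^{-1}\circ F$. The difficulty is to show that $a\mapsto\operatorname{expit}\{\lambda(a)+\rho x\}$ is a mixture of logistic curves, with non-negative weights, for every $x$.

**Theorem 1.** *Fix $0<\rho<1$.*

*(a) Each $\nu$ admits at most one exact law.*

*(b) An exact law exists if $\nu$ has a positive Lipschitz density $f$ with $1/f$ convex, or is a weak limit of such laws. This covers every log-concave law and every Student law.*

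*(c) No non-degenerate $\nu$ with an atom admits an exact law. For every $p>1$, some positive Lipschitz density $f$ with $f^{-p}$ convex admits none either.*

Convexity of $f^{-p}$ becomes a weaker condition as $p$ increases, so (b) and (c) place the threshold exactly at $p=1$.

For the positive Lipschitz densities in (b), including the normal, the proof gives the law explicitly. The function $\lambda$ continues analytically to the strip $0<\operatorname{Im}z<\pi$ and continuously to its upper edge. Writing $\lambda(-y+i\pi)=\xi(y)+i\eta(y)$, the density of $X^0$ given $X^1=x$ is
$$p(y\mid x)=\frac{\sin\eta(y)}{2\pi\,[\cosh\{\xi(y)+\rho x\}+\cos\eta(y)]}.\tag{4}$$

Part (b) supports the method of Michiels et al. With normal residuals, each value $\mu(\rho)$ is the true effect in some causal model that fits the data of both arms, whether or not switching is rare. Part (c) shows that this fails for a discrete severity score.

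## 4 Lower bound on the cross-world correlation

Suppose now that $\nu$ has variance $0<\sigma^2<\infty$, and put
$$\kappa=\operatorname{corr}(X^0,X^1),\qquad k=3\sigma^2/\pi^2.$$
The number $k$ is identified, and measures how strongly severity drives rescue. For scalar severity, $\kappa=\operatorname{corr}(L^0,L^1\mid\mathbf C)$.

**Theorem 2.** *(a) Every exact law with $0<\sigma^2<\infty$ satisfies*
$$\kappa\ \ge\ 1-\frac{1-\rho}{1+k\rho^2}\ >\ \rho.\tag{5}$$

*(b) For every $\rho$ and $\sigma$, some $\nu$ of variance $\sigma^2$ admits an exact law with affine $\lambda$. Every such law has non-normal margins and satisfies*
$$1-\kappa^2=\frac{1-\rho^2}{1+k\rho^2},\qquad\text{equivalently}\qquad\rho=\frac{\kappa}{\sqrt{1+k(1-\kappa^2)}}.\tag{6}$$

*(c) For each $\sigma$, statement (a) becomes false if $k$ is replaced by a larger number.*

In the laws of part (b), $1-\kappa$ is at least $(1+\rho)/2$ times the largest value that (5) allows. For $\rho\ge0.8$, the bound on $1-\kappa$ is therefore attained to within 10%. Part (b) also shows that normal margins require a non-linear intercept function.

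Theorem 2 does not contradict the calculation of Michiels et al., which concerns a bivariate normal law in the limit $a\to-\infty$. It shows that no choice of margins or dependence turns their approximation $\rho\approx\kappa$ into an identity under (A1)–(A3).

## 5 Consequences for sensitivity analysis

Table 1 evaluates (5) and (6) at the values $\sigma=|\omega_3|\sigma_L$ of the three simulation scenarios of Michiels et al.

| Scenario | $\sigma$ | If $\rho\ge0.8$, then $\kappa\ge$ | If $\kappa=0.8$, then $\rho\le$ | $\rho$ in (6) at $\kappa=0.8$ |
|---|---|---|---|---|
| 1 | 2.1 | 0.892 | 0.678 | 0.657 |
| 2 | 3.6 | 0.943 | 0.557 | 0.514 |
| 3 | 3.3 | 0.935 | 0.579 | 0.540 |

*Table 1: Dilution factors and correlations that are compatible with an exact law.*

Those simulations cannot show the effect of this gap on the estimand. Rescue adds a constant to their outcome, so by (1), $\mu(\tilde\rho)$ does not depend on $\tilde\rho$. When the effect of rescue varies with severity, the gap matters.

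**Corollary 1.** *There is a family of trials, indexed by $\sigma\to\infty$, with standard normal severities and a binary outcome, such that:*

1. *all assumptions of section 2 hold, including (2) for some $\rho$;*
2. *$\kappa>0.8$;*
3. *$Y^{1s}=Y^{0s}$ for every patient, so that $\mu=0$;*
4. *$\mu(\tilde\rho)\to c$ uniformly over $\tilde\rho\in[0.8,1]$, for a constant $c>0.06$.*

In these trials the reported sensitivity interval shrinks to a single point. That point gives an ineffective treatment a benefit of more than six percentage points, although the true correlation lies in the range the analyst meant to cover.

## 6 Switching at several time points

### 6.1 One severity measurement

Suppose that rescue can start at any time, with cumulative hazard $H(t)e^{X^0}$ under control. The analogue of (2) is a proportional hazards model given $X^1$, with coefficient $\rho$.

**Theorem 3.** *For every $\sigma>0$ and $0<\rho<1$, exactly one law of $(X^0,X^1)$ with $N(0,\sigma^2)$ margins satisfies, for some function $\psi$,*
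$$E\{\exp(-ue^{X^0})\mid X^1\}=\exp\{-\psi(u)e^{\rho X^1}\}\quad\text{for all }u>0.$$

Setting $u=H(t)$ shows that the diluted model holds at all times, for every baseline hazard.

### 6.2 Updated severity measurements

Now let $\mathbf X^r=(X_1^r,X_2^r)$ be the scores at two visits in the absence of rescue. Let $T^0\in\{1,2,\infty\}$ be the switching visit under control. Given $(\mathbf X^0,\mathbf X^1)$, its two discrete hazards are $\operatorname{expit}(a+X_1^0)$ and $\operatorname{expit}(b+X_2^0)$. The obvious extension of (2) dilutes each hazard:
$$\begin{aligned}P(T^0=1\mid\mathbf X^1)&=\operatorname{expit}\{\lambda_1(a)+\rho X_1^1\},\\P(T^0=2\mid T^0>1,\mathbf X^1)&=\operatorname{expit}\{\lambda_2(a,b)+\rho X_2^1\}.\end{aligned}\tag{7}$$

**Theorem 4.** *Let $\mathbf X^0$ and $\mathbf X^1$ have the same law, with a positive density on $\mathbb R^2$ and finite variances. If (7) holds for all real $a,b$ with some $0<\rho<1$, then $X_1^r$ and $X_2^r$ are independent.*

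Serial dependence, which can be checked in the data, thus refutes (7) in this setting. Adding the earlier score $X_1^1$ to the second hazard can restore exactness, even though the clinicians ignore that score at the second visit. Appendix D.2 gives an example.

## 7 Discussion

Under (A1)–(A3), the dilution model can be exactly true for a wide class of margins, but its factor is then not a correlation. An analyst who wants to cover all exact laws with correlation at least $\kappa_0\in(0,1)$, for a margin as in theorem 1(b) with finite variance, must by (5) take $\rho$ at least as low as
$$\frac{2\kappa_0}{1+\sqrt{1+4k\kappa_0(1-\kappa_0)}}.$$

Miles et al. (2017) and Levis and Bonvini (2026) derived sharp bounds on natural effects by optimising over all cross-world laws of the post-treatment confounder. Those bounds do not say which laws, if any, give rise to a particular regression such as (2).

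The closest statistical result is the bridge distribution of Wang and Louis (2003), an additive error that keeps a logistic regression logistic. Positive stable frailties do the same for proportional hazards (Hougaard, 1986). These correspond to affine $\lambda$ and to a power function $\psi$. The example in theorem 2(b) is a direct use of the bridge distribution, and (6) has the form of the familiar attenuation approximation (Zeger et al., 1988). To our knowledge, the constructions with prescribed margins, the inequality (5) and theorem 4 are new.

The idea of obtaining a Markov kernel by composing one analytic transform with the inverse of another comes from non-commutative probability (Biane, 1998; Franz et al., 2020). Franz et al. characterise the analogous scaling property of Cauchy transforms by starlikeness, and relate unimodality to horizontally convex images. Our additional step is the comparison of the two images in appendix B.2. The passage from a Bernstein function to a conditional frailty law in theorem 3 is standard for nested Archimedean copulas (McNeil, 2008). The work there lies in showing that the lognormal case gives a Bernstein function.

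The results have limits. They concern exact validity, and do not bound the error of (2) when it holds only approximately. The exact laws depend on the switching slope and the link, and we do not claim that real trials follow them. Finally, the condition in theorem 1(b) is sharp on the scale of power convexity, but we have not shown it to be necessary.

# Appendices

## A Preliminaries

### A.1 Notation and quoted results

Let $\varepsilon$ be a standard logistic variable, independent of everything else. It has variance $v=\pi^2/3$ and characteristic function $\pi t/\sinh(\pi t)$. Since this function has no zeros, the map $a\mapsto E\operatorname{expit}(a+X)=P(\varepsilon-X\le a)$ determines the law of $X$.

Let $\Pi=\{z:0<\operatorname{Im}z<\pi\}$. For $0\le b<\pi$,
$$\operatorname{expit}(u+ib)=\frac12+\frac{\sinh u+i\sin b}{2(\cosh u+\cos b)}.\tag{8}$$
For $b>0$ the imaginary part is positive and has integral $b$ over $u\in\mathbb R$. It concentrates at $u=0$ as $b\uparrow\pi$, and its tails are exponentially small uniformly in $b$.

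Write $P_x$ for the law of $X^0$ given $X^1=x$, and put $K_x(z)=\int\operatorname{expit}(z+y)P_x(dy)$. The functions $F$, $G$ and $K_x$ are holomorphic for $|\operatorname{Im}z|<\pi$ and map $\Pi$ into the upper half-plane. They map $\mathbb R$ onto $(0,1)$ with positive derivative. In particular, $\lambda=G^{-1}\circ F$ is an increasing bijection of $\mathbb R$.

We use three published results.

**(F1)** (Schilling et al., 2012, chapters 5–7.) A function $\varphi:(0,\infty)\to[0,\infty)$ is *complete Bernstein* if
$$\varphi(u)=c_0+c_1u+\int_{(0,\infty)}\frac{u}{u+t}\,m(dt)$$
with $c_0,c_1\ge0$ and $m$ a positive measure. Equivalently, $\varphi(0+)$ is finite and $\varphi$ continues analytically to the upper half-plane with non-negative imaginary part. The class is a convex cone. It is closed under composition, finite pointwise limits and, for $\varphi\not\equiv0$, the map $\varphi\mapsto1/\varphi(1/u)$. If $\varphi(0+)=0$ and $\varphi(\infty)=\infty$, then $e^{-\varphi}$ is the Laplace transform of a probability law on $(0,\infty)$.

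**(F2)** (Wang and Louis, 2003.) For $0<\alpha<1$, a *bridge variable* $B$ with density $\sin(\alpha\pi)/[2\pi\{\cosh(\alpha x)+\cos(\alpha\pi)\}]$ satisfies $E\operatorname{expit}(a+B)=\operatorname{expit}(\alpha a)$. Hence $\varepsilon+B\overset d=\varepsilon/\alpha$ and $\operatorname{var}B=v(\alpha^{-2}-1)$.

**(F3)** (Thorin, 1977.) Every lognormal law is a generalised gamma convolution. That is, its Laplace transform $\mathcal L$ satisfies
$$-\frac{\mathcal L'(u)}{\mathcal L(u)}=c_0+\int_{(0,\infty)}\frac{m(dx)}{x+u}$$
for some $c_0\ge0$ and some positive measure $m$.

### A.2 Reduction to exact laws

Assume (A1)–(A3) and (2), and put $\ell_x(a)=\operatorname{logit}K_x(a)-\rho x$. Conditioning on $(X^1,\mathbf C)$ shows that $\ell_{X^1}(A)$ is almost surely a function of $\mathbf C$ alone. So for $\nu\otimes\nu$-almost all $(x,x')$, we have $\ell_x(A)=\ell_{x'}(A)$ almost surely. By (A3), these two real-analytic functions agree on an uncountable set, and hence everywhere. This is (3).

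Conversely, take an observed law arising under (A1)–(A3) and an exact law for its $\nu$. Build a causal model as follows.

1. Draw $(X^0,X^1)$ from the exact law, independently of $\mathbf C$.
2. Draw each $\mathbf E^r$, independently, from its conditional law given $\boldsymbol\omega_3'\mathbf E^r=X^r$.
3. With independent noise, draw $S^r$ according to (A1), and draw $Y^{rs}$ from the observed law of $Y$ given $(R=r,S=s,\mathbf L=\mathbf L^r,\mathbf C)$.

This model reproduces the observed law and satisfies $Y^{1s}\perp S^r\mid\mathbf L^1,\mathbf C$. It has $P(S^0=1\mid\mathbf L^1,\mathbf C)=K_{X^1}(A)$, which is of the form (2).

### A.3 Weak limits

*For fixed $\rho$, the set of $\nu$ that admit an exact law is weakly closed.*

Let $\nu_n\to\nu$, where each $\nu_n$ admits an exact law. These joint laws are tight, so a subsequence converges to a law with both margins $\nu$. We have $F_n\to F$ and $G_n\to G$ pointwise, and $G$ is continuous and strictly increasing. Hence $\lambda_n(a)\to\lambda(a)$. For bounded continuous $\chi$, the identity
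$$E_n\big[\{\operatorname{expit}(a+X^0)-\operatorname{expit}(\lambda_n(a)+\rho X^1)\}\chi(X^1)\big]=0$$
therefore passes to the limit, which gives (3).

## B Proof of theorem 1

The margin $\nu$ determines $\lambda$. By (3) it then determines $K_x$, and hence $P_x$, for almost every $x$. This proves (a).

For (b), first let $f$ be positive and Lipschitz with $J=1/f$ convex. Let $g(y)=f(y/\rho)/\rho$, so that $G(z)=\int\operatorname{expit}(z+y)g(y)\,dy$. Both densities vanish at infinity, because they are Lipschitz and integrable.

### B.1 Boundary values

Put $t_b(u)=\sinh u/(\cosh u+\cos b)$. By (8),
$$\operatorname{Re}F(-x+ib)=\int_x^\infty f+\frac12\int_0^\infty\{t_b(u)-1\}\{f(x+u)-f(x-u)\}\,du.$$
For $u>0$ we have $\tanh(u/2)\le t_b(u)\le\coth(u/2)$. The second integrand is therefore bounded in absolute value by a constant times the integrable function $u\{\coth(u/2)-1\}$.

Add the two end points $\pm\infty$ to the closure of $\Pi$, making it compact. By dominated convergence and the remarks after (8), $F$ extends continuously to this set, with $F(-\infty)=0$, $F(+\infty)=1$ and
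$$F(-x+i\pi)=\tfrac12+H_f(x)+i\pi f(x),\qquad H_f(x)=\tfrac12\,\mathrm{p.v.}\!\int\coth(u/2)f(x+u)\,du.$$
The boundary of $\Pi$ is thus mapped to a closed curve $\Gamma_f$, made of this arc and the segment $[0,1]$. Define $H_g$ and $\Gamma_g$ in the same way from $G$.

### B.2 Comparison of the two curves

Let $0<h\le\max f$. Then $h<\max g$. As $1/g$ is convex, the equation $g=h$ has exactly two roots $y_-<y_+$, with $g>h$ between them and $g<h$ outside. We claim that
$$f(x)=h\quad\Longrightarrow\quad H_g(y_+)<H_f(x)<H_g(y_-).\tag{9}$$

Since $g(\rho x)=h/\rho>h$, we have $y_-<\rho x<y_+$. Put $D(u)=g(y_++u)-f(x+u)$. Then $D$ is Lipschitz, $D(0)=0$ and $\int D=0$. Also $D\not\equiv0$, because $f$ and $g$ have different maxima. The sign of $D$ is that of
$$\Delta(u)=J(x+u)-\rho J\{(y_++u)/\rho\}.$$
Almost everywhere, $\Delta'(u)=J'(x+u)-J'\{(y_++u)/\rho\}$. The two arguments coincide at
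$$u_*=\frac{\rho x-y_+}{1-\rho}<0.$$
By convexity of $J$, the function $\Delta$ is non-decreasing to the left of $u_*$ and non-increasing to the right. As $\Delta(0)=0$, there is $u_0\in[-\infty,u_*]$ such that $D\ge0$ on $(u_0,0)$ and $D\le0$ elsewhere.

Set $c_*=\coth(u_0/2)$, with $c_*=-1$ if $u_0=-\infty$. Then $\coth(u/2)-c_*$ is negative on $(u_0,0)$, and positive on $(-\infty,u_0)\cup(0,\infty)$. Consequently
$$2\{H_g(y_+)-H_f(x)\}=\int\{\coth(u/2)-c_*\}D(u)\,du<0.$$
Applying this to the reflected density $f(-\,\cdot)$ gives the other inequality in (9).

### B.3 Continuation of $\lambda$

Let $w=F(z)$ with $0<\operatorname{Im}z\le\pi$. By (8), $\operatorname{Im}w=\pi h$ for some $0<h\le\max f$. The set $F(\Pi)$ is bounded and open, and by B.1 its boundary lies in $\Gamma_f$. So $w$ either lies on $\Gamma_f$ or lies between two points of $\Gamma_f$ at the same height.

The curve $\Gamma_g$ meets the horizontal line through $w$ exactly twice, and crosses it both times. By (9), the crossings are strictly on opposite sides of $w$. Hence $\Gamma_g$ winds once around $w$. The argument principle, applied on rectangles that exhaust $\Pi$, shows that $G(\zeta)=w$ has exactly one root in $\Pi$, and that this root is simple. Call it $\lambda(z)$.

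By uniqueness and the inverse function theorem, $\lambda$ is holomorphic on $\Pi$ and continuous up to $\operatorname{Im}z=\pi$. Near a real point, the local branch of $G^{-1}\circ F$ is real on the real axis and has positive derivative. It therefore sends a small upper half-disc into $\Pi$, where it must agree with $\lambda$. Thus we have continued the real function $\lambda$ to a holomorphic map $\Pi\to\Pi$.

### B.4 The conditional law

For each $x$, consider
$$\varphi_x(u)=\operatorname{expit}\{\lambda(\log u)+\rho x\}.$$
This function increases from 0 to 1 on $(0,\infty)$. By B.3 and (8), it maps the upper half-plane into itself. So (F1) applies, and the two limits force $c_0=c_1=0$ and $m$ to be a probability measure. Substituting $u=e^a$ and $t=e^{-y}$ gives a probability law $P_x$ with
$$\int\operatorname{expit}(a+y)\,P_x(dy)=\operatorname{expit}\{\lambda(a)+\rho x\}.$$
By A.1, the characteristic function of $P_x$ is continuous in $x$, so $P_x$ is a Markov kernel. Integrating over $\nu(dx)$ turns the right side into $G\{\lambda(a)\}=F(a)$. Hence $\int P_x\,\nu(dx)=\nu$, and $\nu(dx)P_x(dy)$ is exact.

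As $b\uparrow\pi$, the densities $y\mapsto b^{-1}\operatorname{Im}K_x(-y+ib)$ converge weakly to $P_x$. By B.3 and (8), they also converge locally uniformly to the right side of (4). This proves (4).

Weak limits are covered by A.3. A Student density with $d>0$ degrees of freedom has $1/f\propto(1+x^2/d)^{(d+1)/2}$, which is convex. A log-concave law is the weak limit of its convolutions with narrow normal laws. These have positive Lipschitz log-concave densities, whose reciprocals are convex. This proves (b).

### B.5 Counterexamples

Suppose that $\nu$ has an atom and admits an exact law. Let $y$ be an atom of largest mass. By (3) and analytic continuation, the function
$$e^{-\rho x}K_x(z)/\{1-K_x(z)\},\qquad z\in\Pi,$$
is the same for all $x$ in a set of $\nu$-measure one.

If $P_x\{y\}>0$, then (8) gives
$$\operatorname{Im}K_x(-y+ib)\ge\tfrac12P_x\{y\}\tan(b/2)\to\infty\quad\text{as }b\uparrow\pi.$$
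The common function then tends to $-e^{-\rho x}$ along this path. So only one point $x_0$ of that set has $P_{x_0}\{y\}>0$, and $\nu\{y\}=\nu\{x_0\}P_{x_0}\{y\}$. By maximality, $P_{x_0}=\delta_y$.

It follows that $\lambda(a)=a+y-\rho x_0$, so $X^0=y+\rho(X^1-x_0)$ almost surely. Thus $\nu$ is invariant under a strict contraction and is a point mass.

Now fix $p>1$ and let
$$f_n(x)\propto(n^{-p}+t+t^{2p})^{-1/p},\qquad t=(|x|-1/n)_+.$$
Each $f_n$ is positive and Lipschitz, and $f_n^{-p}$ is convex. Before normalisation, these measures converge weakly to
$$2\delta_0+(|x|+|x|^{2p})^{-1/p}\,dx,$$
which is finite because $p>1$. The normalised limit is non-degenerate and has an atom, so it admits no exact law. By A.3, neither does $f_n$ for all large $n$. ∎

## C Proofs for sections 4 and 5

### C.1 Theorem 2

Shifting both scores by the same constant preserves exactness, so assume that they have mean zero. Put $U=\varepsilon-X^0$ and $V=\varepsilon-\rho X^1$. Condition (3) says that
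$$(U,X^1)\overset d=(\lambda^{-1}(V),X^1).\tag{10}$$

**(a)** Let $M=E(-X^1\mid V)$. The logistic density is log-concave, so the conditional laws of $-X^1$ given $V$ have monotone likelihood ratio. Hence $M$ is a non-decreasing function of $V$. By (10),
$$\kappa\sigma^2=-E(UX^1)=E\{\lambda^{-1}(V)M\}.$$

The variables $\lambda^{-1}(V)$ and $M$ are comonotone. By the Hoeffding–Fréchet inequality, their expected product is the largest possible for their marginal laws. The variable $V-(1-\rho)X^1=\varepsilon-X^1$ has the law of $U$, and so that of $\lambda^{-1}(V)$. Therefore
$$\kappa\sigma^2\ge E[\{V-(1-\rho)X^1\}M]=\rho\sigma^2+(1-\rho)E(M^2),$$
where we used $E(VM)=\rho\sigma^2$ and $-E(X^1M)=E(M^2)$. The Cauchy–Schwarz inequality gives
$$E(M^2)\ge\frac{\{E(VM)\}^2}{E(V^2)}=\frac{\rho^2\sigma^4}{v+\rho^2\sigma^2}.$$
Since $k=\sigma^2/v$, the last two displays yield (5).

**(b)** Define $\kappa\in(\rho,1)$ by (6), and put $\alpha=\rho/\kappa$. With independent bridge variables $B_0,B_1,\dots$ of parameter $\alpha$, set
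$$X^1=\sum_{j\ge0}\kappa^jB_{j+1},\qquad X^0=\kappa X^1+B_0.$$
These variables have the same law and correlation $\kappa$. Their variance is $v(\alpha^{-2}-1)/(1-\kappa^2)$, which equals $\sigma^2$ by (6). By (F2), condition (3) holds with $\lambda(a)=\alpha a$.

Conversely, let an exact law have $\lambda(a)=\alpha a+\beta$. Comparing covariances and variances in (10) gives
$$\kappa=\rho/\alpha,\qquad v+\sigma^2=(v+\rho^2\sigma^2)/\alpha^2.$$
These imply (6), and so $\kappa<1$. If $\nu$ were normal, the moduli of the characteristic functions of $U$ and $(V-\beta)/\alpha$ would give
$$\frac{\pi t}{\sinh(\pi t)}\,e^{-\sigma^2t^2/2}=\frac{\pi t/\alpha}{\sinh(\pi t/\alpha)}\,e^{-\kappa^2\sigma^2t^2/2}.$$
This is false for large $t$.

**(c)** In the laws just constructed, for fixed $\sigma$,
$$\frac{1-\kappa}{1-\rho}=\frac{1+\rho}{1+\kappa}\cdot\frac1{1+k\rho^2}\longrightarrow\frac1{1+k}\quad\text{as }\rho\uparrow1.$$
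So (5) fails for $\rho$ near 1 if $k$ is increased. ∎

### C.2 Corollary 1

Let $\beta=2\pi/\sqrt3$, $\sigma>\beta$ and $\rho=\beta/\sigma$. Take $C$ uniform on $(-1,1)$. Independently of $C$, let $(\sigma L^0,\sigma L^1)$ have the exact law with $N(0,\sigma^2)$ margins. Let $S^r=1$ with probability $\operatorname{expit}(C+\sigma L^r)$, and set
$$Y^{0s}=Y^{1s}=1-(1-s)\mathbf 1\{L^1>0\}.$$
Properties 1 and 3 hold by construction. Since $k\rho^2=4$, inequality (5) gives property 2.

For property 4, let $N$ be standard normal with density $\phi$. As $\sigma\to\infty$, $F(a)\to1/2$ uniformly on $[-1,1]$. The true intercept solves $E\operatorname{expit}\{\lambda(a)+\beta N\}=F(a)$, so $\lambda(a)\to0$ uniformly on that interval. Hence
$$E(Y^0)\to1-c,\qquad c=\int_0^\infty\phi(l)\operatorname{expit}(-\beta l)\,dl.$$

The analyst's intercept $\tilde\lambda(a)$ solves
$$P\{\varepsilon/(\tilde\rho\sigma)-N\le\tilde\lambda(a)/(\tilde\rho\sigma)\}=F(a).$$
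So $\tilde\lambda(a)/\sigma\to0$ uniformly in $|a|\le1$ and $\tilde\rho\in[0.8,1]$. For each $l>0$, the analyst's switching probability at $L^1=l$ therefore tends to 1, with the same uniformity. The first term of (1) then tends to 1, and $\mu(\tilde\rho)\to c$ uniformly.

Finally, $\phi(l)\ge\phi(0)(1-l^2/2)$ and $\operatorname{expit}(-t)\le e^{-t}$ give
$$c\ge\phi(0)\{\beta^{-1}\log2-\beta^{-3}\}>0.06.\qquad∎$$

## D Proofs for section 6

### D.1 Theorem 3

Taking expectations determines $\psi$, and hence the conditional Laplace transform of $e^{X^0}$. This gives uniqueness.

For existence, let $\mathcal L_t(u)=E\exp(-ue^{\sqrt tN-t/2})$ for $t,u>0$. Gaussian integration by parts and exponential tilting give
$$\partial_t\mathcal L_t(u)=\tfrac12u^2\mathcal L_t''(u),\qquad-\mathcal L_t'(u)=\mathcal L_t(e^tu).$$
The second identity shows that $-\mathcal L_t'$ is itself a lognormal Laplace transform. Put $Q_t=-\mathcal L_t''/\mathcal L_t'$. By (F3),
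$$Q_t(1/y)=c_t+\int\frac{y}{1+xy}\,m_t(dx),$$
which is a complete Bernstein function of $y$.

Let $\tau=\sigma^2$. For $t\in[\rho^2\tau,\tau]$ and $y>0$, define $q(t,y)>0$ by $\mathcal L_t(1/q)=\mathcal L_\tau(1/y)$. Implicit differentiation gives
$$\partial_tq=-\tfrac12Q_t(1/q),\qquad q(\tau,y)=y.$$
Solve this equation from $\tau$ down to $\rho^2\tau$ by Euler's method with step $\delta$. Each step $q\mapsto q+\frac\delta2Q_t(1/q)$ is complete Bernstein, and so is the composition of all steps.

The right side of the equation is smooth for $t,q>0$, and for fixed $y$ the solution stays in a compact subset of $(0,\infty)$. The Euler approximations therefore converge pointwise in $y$. By (F1), $q(\rho^2\tau,\cdot)$ is complete Bernstein, and hence so is
$$\psi(u)=\frac{e^{-\rho^2\tau/2}}{q(\rho^2\tau,\,e^{-\tau/2}/u)}.$$

By the definition of $q$, for $X\sim N(0,\sigma^2)$,
$$E\exp\{-\psi(u)e^{\rho X}\}=E\exp(-ue^X).\tag{11}$$
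In particular, $\psi(0+)=0$ and $\psi(\infty)=\infty$. By (F1), $u\mapsto\exp\{-\psi(u)e^{\rho x}\}$ is the Laplace transform of a law on $(0,\infty)$, which depends continuously on $x$. Draw $X^1\sim N(0,\sigma^2)$, and then draw $e^{X^0}$ from this law with $x=X^1$. By (11), $X^0\sim N(0,\sigma^2)$. ∎

### D.2 Theorem 4

With independent logistic variables $\varepsilon_1,\varepsilon_2$, put $U_j=\varepsilon_j-X_j^0$ and $V_j=\varepsilon_j-\rho X_j^1$. Then (7) gives
$$\begin{aligned}P(U_1>a,U_2\le b\mid\mathbf X^1=\mathbf x)&=\operatorname{expit}\{-\lambda_1(a)-\rho x_1\}\operatorname{expit}\{\lambda_2(a,b)+\rho x_2\},\\P(U_1>a,U_2>b\mid\mathbf X^1=\mathbf x)&=\operatorname{expit}\{-\lambda_1(a)-\rho x_1\}\operatorname{expit}\{-\lambda_2(a,b)-\rho x_2\}.\end{aligned}$$

Fix $a<a'$. Each right side is at least as large at $a$ as at $a'$, for almost every $\mathbf x$. By continuity and positivity of the density, this holds for every $\mathbf x$. Letting $x_1\to-\infty$ gives both $\lambda_2(a,b)\ge\lambda_2(a',b)$ and the reverse inequality. So $\lambda_2$ depends on $b$ alone.

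The pair $(X_1^0,X_1^1)$ is exact by (7), and letting $a\to-\infty$ shows that $(X_2^0,X_2^1)$ is exact too. Thus $\lambda_1$ and $\lambda_2$ are increasing bijections of $\mathbb R$. Averaging the second line over $\mathbf x$ yields
$$(\lambda_1(U_1),\lambda_2(U_2))\overset d=(V_1,V_2).$$
By (F2), with independent bridge variables $B_1,B_2$ of parameter $\rho$,
$$(V_1,V_2)/\rho\overset d=(U_1+B_1,U_2+B_2).$$

Mutual information $I$ is unchanged by increasing bijections of each coordinate. Together with the data processing inequality, this gives
$$I(U_1;U_2)=I(U_1+B_1;U_2+B_2)\le I(U_1+B_1;U_2)\le I(U_1;U_2).$$
All terms are finite. Indeed, they are at most $I(U_1;X_1^0)$, which is the difference between the entropies of $U_1$ and $\varepsilon_1$, and $U_1$ has finite variance. The chain rule now gives $I(U_1;U_2\mid U_1+B_1)=0$.

Given $U_1+B_1=w$, the density of $(U_1,U_2)$ is proportional to $f_{U_1,U_2}(u_1,u_2)f_B(w-u_1)$. It factorises for almost every $w$, and $f_B>0$, so $f_{U_1,U_2}$ factorises. Dividing the joint characteristic function by those of $\varepsilon_1$ and $\varepsilon_2$ shows that $X_1^0$ and $X_2^0$ are independent. The same holds for $\mathbf X^1$, which has the same law. ∎

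*An example with a lagged term.* Choose $\theta\in(\rho,1)$ and $\gamma\ne0$, and put
$$\alpha=\rho/\theta,\qquad\Theta=\begin{pmatrix}\theta&0\\\gamma&\theta\end{pmatrix}.$$
Let $\mathbf B_0,\mathbf B_1,\dots$ be independent vectors, each with two independent bridge coordinates of parameter $\alpha$. Set
$$\mathbf X^1=\sum_{j\ge0}\Theta^j\mathbf B_{j+1},\qquad\mathbf X^0=\Theta\mathbf X^1+\mathbf B_0.$$
The two vectors have the same law, with a positive density and finite variances. The covariance between visits is $\gamma\operatorname{var}(B)\sum_{j\ge1}j\theta^{2j-1}\ne0$. Given $\mathbf X^1$, the variables $U_1$ and $U_2$ are independent. By (F2), the two hazards are exactly
$$\operatorname{expit}(\alpha a+\rho X_1^1)\qquad\text{and}\qquad\operatorname{expit}(\alpha b+\alpha\gamma X_1^1+\rho X_2^1).$$
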